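\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\mean}[1]{\left\langle #1\right\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Broken multifractal symmetry and Poisson level statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by random-matrix models whose delocalized eigenstates show no level repulsion, we relate level statistics to the Mirlin--Fyodorov symmetry $q\leftrightarrow1-q$ of eigenstate moments. Take an arbitrary hopping matrix, i.i.d.\ on-site disorder with a regular density (for example box or Gaussian), and a bounded energy window holding a positive fraction of the levels. We prove that the levels are Poissonian, with a possibly random density, if for one $0<q<1/2$ the typical normalized moment of order $1-q$ is much larger than the averaged moment of order $q$. No localization is assumed. For the Anderson model in any dimension, with light-tailed disorder and at energies inside the spectrum, we prove the symmetry of the local density of states, up to constant factors, for $-1/2<q<3/2$. Its eigenstate exponents with $0<q<1$ obey the symmetry wherever the level statistics is not Poisson, provided typical and averaged exponents exist and agree. For non-ergodic states of this model with self-averaging moments, Poisson statistics is equivalent to the breaking of the symmetry.
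\end{abstract}

\tableofcontents

\section{Introduction}

Level statistics is the most common numerical test of localization, but it does not measure the size of an eigenstate. In the many-body localized phase the eigenstates occupy a growing number of Hilbert-space configurations, and the levels are Poissonian~\cite{Mace}. In the Rosenzweig--Porter model~\cite{RP} and at the Anderson transition~\cite{EM} the eigenstates are also extended and non-ergodic, and the levels repel. One may ask which property of an eigenstate decides between the two.

Tang and Khaymovich~\cite{TK} reproduced the first combination in a random-matrix model with power-law hopping, and looked for general conditions that lead to it. They noticed that the spectrum of fractal dimensions of their model violates the symmetry
\begin{equation}\label{eq:MF}
f(2-\alpha)=f(\alpha)+1-\alpha,\qquad\text{or}\qquad \Delta_q=\Delta_{1-q},
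\end{equation}
where $\sum_n|\psi(n)|^{2q}\sim N^{1-q-\Delta_q}$ for $N$ sites. They read this as indirect evidence of Poisson statistics. As a general principle this would be remarkable, since $f(\alpha)$ is just the histogram of the amplitudes of \emph{one} eigenstate. It does not record where the state lives or how it overlaps with the others.

The symmetry goes back to Mirlin and Fyodorov~\cite{MF} and was proposed as an exact property of the Anderson transition in~\cite{MFME}. It has been derived for the local density of states in the nonlinear $\sigma$-model~\cite{MF,SSF,GLMZ} and tested numerically~\cite{RVR}. Passing from that derivation to lattice eigenstates takes two assumptions: universality, and equal scaling of eigenstates and of the local density of states. The second fails for localized states. We know of no proof of the symmetry, in either form, for the Anderson model on $\mathbb Z^d$. The standard proofs of Poisson statistics~\cite{Mol,Min,GK}, in turn, start from localization and cut the system into independent pieces, so they cannot use information such as~\eqref{eq:MF}.

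In this paper we turn the observation of~\cite{TK} into a theorem and prove a converse. The mechanism has two ingredients.
\begin{enumerate}
\item Detuning a site at which an eigenstate has a peak either ejects the level from its neighborhood in the spectrum, or turns the peak into a tail of reciprocal height. The first outcome leads to Poisson statistics, the second to~\eqref{eq:MF}.
\item The outcome belongs to the eigenstate and not to the site. If one site mixes neighboring eigenstates, then after a small perturbation they share their peaks at the other sites too. This links the sites that carry the norm to the quite different sites that dominate a given moment.
\end{enumerate}
The second ingredient is a rigorous counterpart of the strong correlations of critical eigenstates described in~\cite{FM}.

We consider the $N\times N$ matrix
\begin{equation}\label{eq:H}
H_{mn}=\ep_n\delta_{mn}+j_{mn}.
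\end{equation}
The hopping $j$ is Hermitian, and may be random if it is independent of the $\ep_n$. The $\ep_n$ are i.i.d.\ with a fixed density $p$, which sets the unit of energy. We always assume that $p$ is continuous and positive on an open interval $U$, vanishes outside $U$, and obeys $p(v)\le C/(1+|v|)$. The box, Gaussian and Cauchy laws qualify. The spectrum is almost surely simple, because its discriminant is a nonzero polynomial in the $\ep_n$. We denote the eigenvalues and normalized eigenstates by $E_k,\psi_k$. Constants $c,C>0$ never depend on $N$, and $x\asymp y$ means $cy\le x\le Cy$.

\section{Known methods}

This section collects the standard tools. The results are in Sec.~\ref{sec:res} and their proofs in Sec.~\ref{sec:an}.

\subsection{Single-site resonances and spectral averaging}

Let $G(z)=(H-z)^{-1}$, and let $H^{(n)}$ be $H$ with the site $n$ removed. By the Schur formula,
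\[
G_{nn}(z)=\frac1{\ep_n-\zeta_n(z)},\qquad
\zeta_n(z)=z-j_{nn}+\sum_{m,m'\ne n}j_{nm}(H^{(n)}-z)^{-1}_{mm'}\,j_{m'n}.
\]
The function $\zeta_n$ does not depend on $\ep_n$. It is a Herglotz function, that is, it maps the upper half-plane $\mathbb C_+$ to itself. Let $E\in\mathbb R$ not be an eigenvalue of $H^{(n)}$. The choice $\ep_n=\zeta_n(E)$ gives a matrix $H^{n,E}$ with the simple eigenvalue $E$ and with $|\psi(n)|^2=1/\zeta_n'(E)$. Every simple eigenvalue with $\psi(n)\ne0$ arises in this way. Substituting $\ep_n=\zeta_n(E)$ on each interval of monotonicity gives the spectral averaging formula~\cite{Weg,SW}
\begin{equation}\label{eq:SA}
\E_n\sum_k|\psi_k(n)|^2\,\Phi(H,E_k)=\int p(\zeta_n(E))\,\Phi(H^{n,E},E)\,dE,
\end{equation}
where $\Phi\ge0$ and $\E_n$ averages over $\ep_n$ only.

We study Herglotz functions on the scale of the level spacing, as in~\cite{AW}, and use two classical facts. First, a nonconstant real rational Herglotz function $u$ maps the standard Cauchy law to the Cauchy law with center $\Re u(i)$ and width $\Im u(i)$ (Boole's identity). Second, Herglotz functions $h$ with bounded $h(i)$ form a normal family, and $\Im h(i)\to0$ implies $h-h(i)\to0$ locally uniformly in $\mathbb C_+$.

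\subsection{Level counting and resolvent bounds}

For any hopping, the number $\#$ of levels in an interval $J$ obeys~\cite{Weg,Min,CGK}
\begin{equation}\label{eq:Minami}
\E[\#(\#-1)\cdots(\#-k+1)]\le(CN|J|)^k,\qquad k\ge1.
\end{equation}
Also, the average of $|G_{mn}(z)|^{1/2}$ over $\ep_m,\ep_n$ alone is bounded by a constant~\cite{AM}. Both constants depend only on $p$.

\subsection{Polynomials in the on-site energies}\label{sec:poly}

The following estimates are of the kind used in the fractional moment method~\cite{AM,ESS}. Assume that $p$ has all moments. Let $\Lambda$ be a set of sites of fixed size, and let $\E_\Lambda,\PP_\Lambda$ refer to the energies in $\Lambda$, the others being frozen. For a polynomial $P$ in these energies, let $\|P\|$ be the largest modulus of a coefficient.

For nonzero polynomials of bounded degree, $|P|/\|P\|$ is uniformly tight in $(0,\infty)$. Indeed, the unit sphere of polynomials is compact, and their zero sets are null. If $P$ is affine in each variable, then moreover $\E_\Lambda|P|^s\le C_s\|P\|^s$ for all $s>-1$. For $s\ge0$ this is clear. For $s<0$ it follows by iterating $\int|va+b|^sp(v)\,dv\le C_s(|a|+|b|)^s$. Both statements extend to coefficients in a Hilbert space, by projecting on the largest coefficient.

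By Cramer's rule, the column $G(z)e_n$ equals $A/B$ with $A,B$ affine in each variable. H\"older's inequality then shows that $Z=|G(z)e_n|^2$ and $Z_*=\|A\|^2/\|B\|^2$ satisfy
\begin{equation}\label{eq:RH}
Z/Z_*\ \text{ is tight in }(0,\infty),\qquad \E_\Lambda Z^q\asymp Z_*^q\quad\text{for }|q|<\tfrac12,
\end{equation}
uniformly in $z$ and in the frozen energies. We call $Z_*$ the \emph{size} of $Z$. It does not depend on the energies in $\Lambda$.

\section{Main results}\label{sec:res}

Let $I=I_N$ be an energy interval, $\cN$ the expected number of levels in it, and $\nu=\cN/|I|$ their mean density. By~\eqref{eq:Minami}, $\nu\le CN$. The average over disorder and over the levels in the window is
\[
\mean\Phi=\frac1\cN\,\E\sum_{E_k\in I}\Phi(H,E_k).
\]
It defines a random eigenpair $(E,\psi)$, to which ``in probability'' refers. Write the other levels as $E+s_l/\nu$, and let $\Pi_N=\sum_l\delta_{s_l}$. We work in two settings.
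\begin{itemize}
\item[(A)] \emph{Arbitrary hopping.} Here $\cN\ge cN$, and the levels do not cluster: $\Pi_N[-R,R]$ is tight for every $R$. If $|I|$ is bounded, then $\nu\asymp N$ and the absence of clustering follows from~\eqref{eq:Minami} with $k=2$.
\item[(B)] \emph{Anderson model.} Here $j$ is the adjacency matrix of $(\mathbb Z/L\mathbb Z)^d$, with $d\ge1$ and $L$ large, and $p(v)\le Ce^{-c|v|}$. We fix a compact interval $J$ in the interior $U+(-2d,2d)$ of the spectrum, and take any $I\subset J$ with $N|I|\to\infty$. The window may, for example, shrink to a mobility edge. We will see that $\nu\asymp N$.
\end{itemize}

We say that the level statistics is \emph{Poisson} if every limit in law of $\Pi_N$ is a mixture of homogeneous Poisson processes with intensities in $(0,\infty)$. All gap ratios then have the same limiting law as for independent exponential gaps. In particular, the adjacent gap ratio~\cite{OH} satisfies $\mean r\to2\ln2-1$.

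We normalize amplitudes and moments as
\[
X_n=\nu|\psi(n)|^2,\qquad M_q=\sum_nX_n^q.
\]
If $\nu\asymp N$, the exponent $\Delta_q$, when it exists, is given by $\mean{M_q}=N^{1-\Delta_q+o(1)}$. We also use the limits in probability of $-\ln|\psi(n)|^2/\ln N$, when they exist. The limit is called $\alpha_0\in[1,\infty]$ if $n$ is uniform, and $\alpha_1\in[0,1]$ if $n$ is sampled with probability $|\psi(n)|^2$. The symmetry~\eqref{eq:MF} predicts $\alpha_0+\alpha_1=2$.

\begin{theorem}[Broken symmetry forces Poisson statistics]\label{th:P}
In either setting, each of the following conditions implies Poisson level statistics:
\begin{itemize}
\item[(a)] $M_{1-q}/\mean{M_q}\to\infty$ in probability, for some $0<q<1/2$;
\item[(b)] $\nu\asymp N$, the exponents $\alpha_0,\alpha_1$ exist, and $\alpha_0+\alpha_1>2$.
\end{itemize}
\end{theorem}

\begin{theorem}[The symmetry in the Anderson model]\label{th:S}
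In setting (B) the following holds.
\begin{itemize}
\item[(a)] Let $\rho=\Im G_{nn}(E+i\eta)$. For every $-1/2<q<3/2$,
\[
\E\rho^q\asymp\E\rho^{1-q}\qquad\text{uniformly in large $L$, $E\in J$ and $0<\eta\le1$.}
\]
\item[(b)] $\mean{M_q}\le C\ln N\,\mean{M_{1-q}}$ for every $0<q<1/2$.
\item[(c)] If $\alpha_0$ and $\alpha_1$ exist, then $\alpha_0+\alpha_1\ge2$.
\end{itemize}
\end{theorem}

Thus eigenstates can break the symmetry only in the direction that Theorem~\ref{th:P} covers. Combining the two theorems gives the following dichotomy at once.

\begin{corollary}\label{cor}
In setting (B), suppose that the level statistics is not Poisson. Then $\alpha_0+\alpha_1=2$ if these exponents exist. Moreover, $\Delta_q=\Delta_{1-q}$ for every $0<q<1/2$ for which both exponents exist and $\ln M_{1-q}/\ln N\to1-\Delta_{1-q}$ in probability.
\end{corollary}

For the converse, call $M_q$ \emph{self-averaging} if $M_q/\mean{M_q}$ is uniformly integrable and tight in $(0,\infty)$. This allows the fluctuations of order one that are expected at criticality~\cite{EM}.

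\begin{theorem}[Equivalence]\label{th:E}
In setting (B), let $0<q<1/2$, and let $M_q$ and $M_{1-q}$ be self-averaging. Then $\mean{M_q}/\mean{M_{1-q}}\to0$ if and only if the level statistics is Poisson and the states are non-ergodic in the sense that
\begin{equation}\label{eq:NE}
\Big\langle\sum_nX_n^{1-q}\,\one(X_n\le K)\Big\rangle=o\big(\mean{M_{1-q}}\big)\qquad\text{for every }K.
\end{equation}
\end{theorem}

As an illustration, suppose that typical and averaged moments have one and the same fractal dimension $D$ for $q$ near $1/2$. Then $M_{1-q}/\mean{M_q}=(\nu N^{-D})^{1-2q}N^{o(1)}$. For $\nu\asymp N$, Theorem~\ref{th:P} gives Poisson statistics for every $D<1$. The Rosenzweig--Porter model escapes this conclusion because its tails dominate all moments with $q<1/2$~\cite{RP}.

In the model of~\cite{TK} the hopping grows as $N^{\gamma/2}$, so $\nu\asymp N^{1-\gamma/2}$, and the spectrum reported there has $D=\gamma$ near $q=1/2$. If that spectrum and the absence of clustering are granted, Poisson statistics follows for $\gamma<2/3$. This includes all the values simulated in~\cite{TK}. In general one cannot replace $\nu$ by $N$. For $j_{mn}=10n\,\delta_{mn}$ and $|\ep_n|<1/2$, each eigenstate sits on one site, yet all gaps lie between $9$ and $11$.

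\section{Analytical consideration}\label{sec:an}

We first define a number $\theta$ that measures whether a level is ejected when a site is removed. Section~\ref{sec:poi} ties $\theta$ to level statistics, Sec.~\ref{sec:mirror} ties it to the symmetry, and Sec.~\ref{sec:all} compares different sites. The theorems are proved in the last two subsections.

\subsection{Moving a level with one on-site energy}

Let $(E,\psi)$ be a simple eigenpair with $\psi(n)\ne0$. Write the eigenpairs of $H^{(n)}$ as $(E+\mu_l/\nu,\phi_l)$, and put
\[
\pi_l=|\langle\phi_l|\psi\rangle|^2,\qquad
\theta_n=\sum_l\frac{\pi_l}{1+\mu_l^2},\qquad \ell_n=\min_l|\mu_l|.
\]
So $\theta_n$ is the weight of $\psi$ that stays within about one level spacing of $E$ when $n$ is removed. For sites at which $\psi$ does not vanish, define
\begin{equation}\label{eq:g}
g_{mn}(s)=\frac{G_{mn}(E+s/\nu)}{\nu\,\psi(m)\overline{\psi(n)}}=-\frac1s+h_{mn}(s),\qquad
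h_{mn}(s)=\sum_l\frac{\psi_l(m)\overline{\psi_l(n)}}{\psi(m)\overline{\psi(n)}}\,\frac1{s_l-s},
\end{equation}
where the sum runs over the other eigenpairs of $H$. When one site is considered we drop the indices. Let $u=-1/g_{nn}$. The Schur formula and the eigenvalue equation give
\begin{equation}\label{eq:u}
u(s)=X\,[\zeta_n(E+s/\nu)-\zeta_n(E)]=\Big(1-\sum_l\pi_l\Big)s+\sum_l\pi_l\frac{\mu_ls}{\mu_l-s}.
\end{equation}
From~\eqref{eq:u}, the Cauchy--Schwarz inequality and $\Im g(i)\ge1$ we obtain
\begin{equation}\label{eq:ui}
\Im u(i)=1-\theta,\qquad |u(i)|\le1,\qquad \theta\le|u(i)-i|\le\sqrt\theta,\qquad |h(i)|=\frac{|u(i)-i|}{|u(i)|}.
\end{equation}
Hence $\theta\to0$ if and only if $h\to0$ in $\mathbb C_+$. Since $(\mu-s)^2\le(1+\mu^2)(1+s^2)$, we also have
\begin{equation}\label{eq:up}
(1+s^2)\,u'(s)\ \ge\ 1-\theta\ \ge\ (1+\ell^{-2})^{-1},\qquad s\in\mathbb R.
\end{equation}
In particular $|h(i)|\le C(\delta)$ if $\ell\ge\delta$.

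For $0\le a<1/2$, we choose a level together with a site according to the probability measure
\[
\Q_a[\Phi]=\Big\langle\sum_nX_n^{1-a}\,\Phi(n,H,E)\Big\rangle\Big/\mean{M_{1-a}}.
\]
Under $\Q_0$ the eigenpair has the law $\mean\cdot$, and $n$ is sampled with probability $|\psi(n)|^2$. Use as coordinates the site $n$, the energy $E$, and all the randomness except $\ep_n$. By~\eqref{eq:SA}, $\Q_a$ has the density
\[
\omega\propto\one_I(E)\,p(\zeta_n(E))\,\zeta_n'(E)^a
\]
with respect to the product of counting measure, $dE$, and the law of the remaining randomness. This product measure is invariant under the shift $T_s:E\mapsto E+s/\nu$, which moves the level by retuning $\ep_n$. By~\eqref{eq:u},
\begin{equation}\label{eq:RN}
\frac{\omega\circ T_s}{\omega}=\one_I(E+s/\nu)\,\frac{p(\ep_n+u(s)/X)}{p(\ep_n)}\,u'(s)^a.
\end{equation}

Call $\Q_a$ \emph{regular} if $\cN\to\infty$ and, under $\Q_a$, the numbers $\Pi_N[-R,R]$ are tight, $\ep_n$ is tight in $U$, and $X\to\infty$ in probability. Let $I_R$ be the set of points of $I$ at distance at least $R/\nu$ from its ends.

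\begin{lemma}\label{lem:reg}
Let $\Q_a$ be regular.
\begin{itemize}
\item[(i)] $1/\ell$ is tight, and $\Q_a(E\in I_R)\to1$ for every $R$.
\item[(ii)] For every $\delta>0$, $\lim_{\kappa\to0}\limsup_N\Q_a(\theta\ge\delta,\ \Im h(i)\le\kappa)=0$.
\item[(iii)] If $a=0$, the total variation distance between $\Q_0$ and its image under $T_s$ tends to zero for every $s$.
\end{itemize}
\end{lemma}

\begin{proof}
By Boole's identity and $|u(i)|\le1$, the set $\{|s|\le R:|u(s)|>t\}$ has measure at most $C_R/t$. By regularity, the ratio of the values of $p$ in~\eqref{eq:RN} therefore tends to $1$ in $\Q_a\otimes ds$-measure on bounded sets of $s$.

Fix $R\ge1$. For large $N$, the shifts from at least one of $[R/2,R]$ and $[-R,-R/2]$ keep $E$ in $I$. So by~\eqref{eq:up} and~\eqref{eq:RN}, with $\Q_a$-probability tending to one,
\[
\int_{-R}^R\omega\circ T_s\,ds\ \ge\ cR^{1-2a}(1+\ell^{-2})^{-a}\,\omega .
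\]
Use this as an upper bound on $\omega$, integrate over an event $A$, and change variables. This gives
\begin{equation}\label{eq:MT}
\Q_a(A)\le CR^{2a-1}\,\Q_a\Big[\int_{-R}^R\big(\one_A\,(1+\ell^{-2})^a\big)\circ T_s\,ds\Big]+o(1).
\end{equation}

(i) Take $R=1$. Let $A$ be the event that $\ell<\delta<1$ and at most $K$ of the $\mu_l$ lie in $[-3,3]$. The shift translates the $\mu_l$ rigidly, so the inner integral is at most $CK\delta^{1-2a}$. The number of $\mu_l$ in $[-3,3]$ is tight by interlacing. Thus $1/\ell$ is tight. Next take $A=\{\ell\ge\delta,\ E\in I\setminus I_{R_0}\}$. The inner integral is at most $C(\delta)R_0$, and we let $R\to\infty$.

(ii) After decreasing $\delta$, it suffices by (i) to treat $A=\{\ell\ge\delta,\ \theta\ge\delta,\ \Im h(i)\le\kappa\}$. On $A$ we have $\delta\le|h(i)|\le C(\delta)$. For small $\kappa$, the function $h$ is close on compact sets to a real constant $b$ with $\delta/2\le|b|\le C(\delta)$. Then $u(s)$ is close to $s/(1-bs)$, and $\Im u(t+i)$ is close to $[(1-bt)^2+b^2]^{-1}$. Thus for $\kappa\le\kappa(\delta,R)$,
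\[
\Im\zeta_n\big(E+(t+i)/\nu\big)<\Im\zeta_n(E+i/\nu)\qquad\text{if }6/\delta\le|t|\le2R.
\]
Two points of $A$ cannot differ by such a shift $T_t$, since this inequality would hold in both directions. So the inner integral in~\eqref{eq:MT} is at most $C(\delta)$. Again let $R\to\infty$.

(iii) The distance is $t_N(s)=\Q_0[(1-\omega\circ T_s/\omega)_+]$. By the first paragraph and (i), $t_N\to0$ in $L^1_{\rm loc}$. Now integrate $t_N(s)\le t_N(s')+t_N(s-s')$ over $0\le s'\le1$.
\end{proof}

\subsection{Ejected levels and Poisson statistics}\label{sec:poi}

\begin{lemma}\label{lem:poi}
Let $\Q_0$ be regular. The level statistics is Poisson if and only if $\theta\to0$ in $\Q_0$-probability.
\end{lemma}

\begin{proof}
Let $\Xi_N=\sum_l\delta_{\mu_l}$, and let $(\Pi,\Xi)$ be a joint limit in law of $(\Pi_N,\Xi_N)$. By Lemma~\ref{lem:reg}(iii), $\Xi$ is stationary. Label the points so that interlacing reads
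\[
\dots\le s_{-1}\le\mu_{-1}<0<\mu_1\le s_1\le\mu_2\le s_2\le\dots
\]
Let $B$ be the union of the intervals between $\mu_l$ and $s_l$. For $t>0$ we have $\Xi_N(0,t]-\Pi_N(0,t]=\one_B(t)$, and similarly for $t<0$. Since $G_{nn}$ is a ratio of characteristic polynomials,
\[
\ln\frac{u(s)}s=\sum_l\ln\frac{1-s/s_l}{1-s/\mu_l}=\int_B\frac{s\,dt}{|t|(t-s)},\qquad
-\ln|u(i)|=\int_B\frac{dt}{|t|(1+t^2)}.
\]
The set $B$ avoids $(-\ell,\ell)$, and $1/\ell$ is tight. So by~\eqref{eq:ui}, $\theta\to0$ if and only if $|B\cap[-R,R]|\to0$ in probability for all $R$. This holds if and only if $\Pi=\Xi$ almost surely in every joint limit.

Suppose that $\Pi$ is Poisson with a random intensity $\lambda$. Since $0\le\Xi(0,t]-\Pi(0,t]\le1$, the stationary process $\Xi$ also has asymptotic density $\lambda$. The ergodic theorem gives $\E[\Xi(0,t]\,|\,\lambda]=\lambda t=\E[\Pi(0,t]\,|\,\lambda]$. So the nonnegative difference vanishes. The same argument applies for $t<0$, and $\Pi=\Xi$.

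Conversely, suppose that $\Pi=\Xi$, so that $\Pi$ is stationary. We follow the classical characterization of mixed Poisson processes by their Palm measures~\cite{Kal}. Define a measure on pairs (point, configuration) by
\[
\mathcal C[\Phi]=\E\sum_{s\in\Pi}\Phi(s,\Pi-\delta_s).
\]
It is invariant under $\sigma_t(s,\xi)=(s-t,\xi-t)$, where $\xi-t$ is the translated configuration. It is also invariant under $\iota(s,\xi)=(-s,\xi-s)$. Indeed, for finite $N$ this map exchanges the two levels in a sum over ordered pairs of levels, and only the pairs with one level outside $I$ spoil the invariance. Take $\Phi$ bounded, continuous, and supported where $|s|\le R$ and $\xi[-3R,3R]\le K$. The sums of $\Phi$ and of $\Phi\circ\iota$ are then bounded continuous functions of $\Pi_N$. The spoiling pairs contribute $o(1)$ by Lemma~\ref{lem:reg}(i), and such $\Phi$ determine $\mathcal C$.

Now $\iota\sigma_t\iota(s,\xi)=(s+t,\xi)$. Hence, given the number of points of $\Pi$ in $[-R,R]$, a randomly chosen one is uniform and independent of the others. So these points are i.i.d.\ uniform. For $\varphi\ge0$ supported in $[-R,R]$ this gives
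\[
\E e^{-\Pi(\varphi)}=\E\Big(1-\frac1{2R}\int(1-e^{-\varphi})\Big)^{\Pi[-R,R]}.
\]
As $R\to\infty$, the ergodic theorem turns the right side into $\E\exp(-\lambda\int(1-e^{-\varphi}))$, where $\lambda$ is the asymptotic density. So $\Pi$ is mixed Poisson, and $\lambda<\infty$ because $\Pi$ is locally finite. Finally, at most $\cN/R+1$ levels in $I$ are followed by a gap of length at least $R/\nu$. Thus $\PP(\Pi[0,R]=0)\le1/R$, and $\lambda>0$.
\end{proof}

\subsection{Peaks and tails}\label{sec:mirror}

Now give $\ep_n$ another value $v$, in place of $\zeta=\zeta_n(E)$. Let the new matrix have levels $E+s_k'/\nu$ and amplitudes $X_k'$ at the site $n$. Its Green's function at $n$ is
\[
\sum_k\frac{X'_k}{s_k'-s}=\frac1{v-\zeta-u(s)/X}.
\]
Taking the derivative at $s=0$ and the imaginary part at $s=i$, we get
\begin{equation}\label{eq:Y}
Y:=\sum_k\frac{X_k'}{s_k'^2}=\frac1{X(v-\zeta)^2},\qquad
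\rho:=\sum_k\frac{X_k'}{1+s_k'^2}=(1-\theta)\,Y\,\Big|1-\frac{u(i)}{X(v-\zeta)}\Big|^{-2}.
\end{equation}
The next lemma says that a peak of height $X$ which is not ejected is matched by tails of height $1/X$.

\begin{lemma}\label{lem:mirror}
Let $0<q<1/2$, $0<\delta<1$ and $R=2/\sqrt\delta$. Let $\varphi(t)=\min(t,w)^q$ with $0<w\le\infty$. Then, with $C$ independent of $w$,
\[
\Big\langle\one(E\in I_R)\sum_nX_n\,\varphi(1/X_n)\,\one(\theta_n\ge\delta)\Big\rangle\le C\Big\langle\sum_n\varphi(X_n)\Big\rangle .
\]
\end{lemma}

\begin{proof}
The function $\varphi$ is increasing and subadditive, and $\varphi(bt)\le\max(1,b)^q\varphi(t)$. So $X\varphi(1/X)\le X_0\varphi(X)$ for $X\le X_0$, if $X_0\ge1$. It remains to treat $X\ge X_0$ with a large $X_0=X_0(\delta)$.

Restrict $v$ by $|v|\le C$ and $|v-\zeta|\ge c$. This set has probability at least $1/2$ under $p$, uniformly in $\zeta$. If $\theta\ge\delta$ and $X\ge X_0$, then~\eqref{eq:Y} gives
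\[
\frac\delta2\,Y\le Y-\rho=\sum_k\frac{X_k'}{s_k'^2(1+s_k'^2)}\le\sum_{|s_k'|\le R}\frac{X_k'}{s_k'^2}+\frac\delta4\,Y.
\]
Since $1/X=(v-\zeta)^2Y$ and $p(\zeta)(1+|\zeta|)^{2q}\le C$, it follows that
\[
p(\zeta)\,\varphi(1/X)\le C\sum_{|s_k'|\le R}\varphi(X_k')\,\big(1+|s_k'|^{-2q}\big).
\]
Average over $v$, so that the matrix on the right has the law of $H$. Integrate $\nu\,dE$ over $I_R$, sum over $n$, and take the expectation. By~\eqref{eq:SA}, the left side becomes $\cN$ times the part of the desired average with $X\ge X_0$. On the right only levels in $I$ contribute, each with a factor at most $\int_{-R}^R(1+|s|^{-2q})\,ds<\infty$.
\end{proof}

\subsection{From one site to all the sites}\label{sec:all}

Lemma~\ref{lem:poi} concerns the sites that carry the norm, whereas $M_{1-q}$ may be carried by other sites. The following deterministic statement connects them.

\begin{lemma}\label{lem:key}
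For every $0<\delta<1$ there is $\delta'>0$, depending on nothing else, with the following property. Let $(E,\psi)$ be a simple eigenpair, and let $n$ be a site with $\ell_n\ge\delta$ and $\Im h_{nn}(i)\ge\delta$. For $k=0,\dots,4$, retune $\ep_n$ so as to move the level by $t_k/\nu$, where $t_k=k\delta/8$. Mark the resulting quantities by a superscript $k$. Then for every site $m$ with $\psi(m)\ne0$ there is a $k$ such that
\[
X_m^k\ge\delta'X_m\qquad\text{and}\qquad\theta_m^k\ge\delta'.
\]
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\delta'\to0$. We pass to subsequences freely. The case $k=0$ gives $\theta_m\to0$, so $h_{mm}\to0$.

By interlacing, all $|s_l|\ge\delta$. Also, $h_{nn}(i)$ is bounded. So $h_{nn}$ converges to a function $h$, locally uniformly on $\mathcal D=(\mathbb C\setminus\mathbb R)\cup(-\delta,\delta)$. By~\eqref{eq:g}, $h'(0)\ge\Im h(i)\ge\delta$. Put $g=-1/s+h$. This function is strictly increasing on $(0,\delta)$. By the Cauchy--Schwarz inequality, locally uniformly on $\mathcal D$,
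\[
|h_{mn}'(s)|^2\le C\,\Im h_{mm}(i)\,\Im h_{nn}(i)\to0.
\]
Thus $h_{mn}=\beta+o(1)$ and $h_{nm}=\bar\beta+o(1)$, where $\beta=h_{mn}(0)$ either converges or tends to infinity.

For $k\ge1$, the rank-one perturbation formula and its residue at $t_k$ give
\begin{equation}\label{eq:rank}
\frac{G^k_{mm}(E+s/\nu)}{X_m}=g_{mm}(s)-\frac{g_{mn}(s)g_{nm}(s)}{g_{nn}(s)-g_{nn}(t_k)},\qquad
\frac{X_m^k}{X_m}=\frac{|g_{mn}(t_k)|^2}{g_{nn}'(t_k)}.
\end{equation}
Here $g_{nn}'(t_k)\to g'(t_k)\in(0,\infty)$, and $g_{mn}(t_k)=\beta-1/t_k+o(1)$ tends to zero for at most one $k$. So for at least three values of $k\ge1$ we have $X_m^k/X_m\asymp1+|\beta|^2$. For these values $\theta_m^k\to0$, which means
\begin{equation}\label{eq:aff}
-X_m^k\big/G^k_{mm}(E+s/\nu)\to s-t_k,\qquad s\in\mathbb C_+.
\end{equation}

If $\beta\to\infty$, divide the first equation in~\eqref{eq:rank} by $|\beta|^2$. The limit is $-1/(g(s)-g(t_k))$. By~\eqref{eq:aff}, $g$ is affine. This is impossible, since $g$ has a pole at $0$.

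If $\beta$ converges, denote the limit by $\beta$ again, and put
\[
S(s)=(\beta s-1)(\bar\beta s-1),\qquad F(s)=h(s)+|\beta|^2s-2\Re\beta,\qquad b=-g(t_k).
\]
The negative reciprocal of the first expression in~\eqref{eq:rank} tends to
\[
\frac{s(b+h)-1}{b+F}=s-\frac{S}{b+F}.
\]
By~\eqref{eq:aff} this function is affine. The vanishing of its second derivative reads
\[
S''(b+F)^2-(2S'F'+SF'')(b+F)+2SF'^2=0.
\]
For fixed $s$ this is an equation of degree at most two in $b+F$, and it holds for three distinct values of $b$. So all its coefficients vanish, and $SF'^2\equiv0$. But $S(0)=1$ and $F'(0)\ge\delta$, a contradiction.
\end{proof}

Write $M_b^\delta=\sum_mX_m^b\,\one(\theta_m\ge\delta)$.

\begin{lemma}\label{lem:tr}
Let $\Q_a$ be regular, and suppose that $\theta$ does not tend to zero in $\Q_a$-probability. Then there are $\delta',c>0$ and a subsequence with the following property. For every $R$ and all large $N$ in the subsequence, there is an event $A$ with $\Q_a(A)\ge c$ and
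\[
\Q_a[M_b\,\one_A]\le C\,\Q_a\big[M_b^{\delta'}\,\one(E\in I_R)\big],\qquad0<b\le1.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reg} there are $\delta>0$ and a compact $U_0\subset U$ such that, along a subsequence, the event $\{\ell\ge\delta,\ \Im h(i)\ge\delta,\ \ep_n\in U_0\}$ has probability at least $2c$. Let $A$ be its intersection with $\{X\ge X_0,\ E\in I_{R+1}\}$, where $X_0$ is large. On $A$, formula~\eqref{eq:u} gives $4/9\le u'(s)\le4$ for $|s|\le\delta/2$. So $\omega\le C\,\omega\circ T_{t_k}$ on $A$, by~\eqref{eq:RN}. By Lemma~\ref{lem:key}, on $A$ we also have
\[
M_b\le\frac1{\delta'}\sum_{k=0}^4\big(M_b^{\delta'}\,\one(E\in I_R)\big)\circ T_{t_k}.
\]
Multiply the two inequalities and integrate.
\end{proof}

\subsection{Proof of Theorem~\ref{th:P}}

We first check the conditions of regularity of $\Q_0$ other than $X\to\infty$. In setting (A), $\sum_k|\psi_k(n)|^2=1$ shows that the law of $\ep_n$ under $\Q_0$ has density at most $Np/\cN\le Cp$. In setting (B) we use the following lemma, proved in Appendix~\ref{app}.

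\begin{lemma}\label{lem:res}
In setting (B) there are a cube $\Lambda$ of fixed size centered at $n$, a compact set $U_0\subset U$ and $c>0$ such that
\[
\PP_\Lambda(\zeta_n(E)\in U_0)\ge c
\]
for all $E\in J$ and almost all values of the energies outside $\Lambda$. With the same uniformity, for each $\kappa>0$ there is a compact $U_\kappa\subset U$ with $\PP_\Lambda(\zeta_n(E)\in U\setminus U_\kappa)\le\kappa$.
\end{lemma}

By~\eqref{eq:SA}, the first claim gives $\nu\ge cN$, and the second gives the tightness of $\ep_n$ in $U$. The absence of clustering then follows from~\eqref{eq:Minami}. By Lemma~\ref{lem:poi}, it remains in both settings to show that $X\to\infty$ and $\theta\to0$ under $\Q_0$.

(a) Reweighting the sites by the increasing function $X^q$ can only lower the probability of $\{X\le K\}$. So
\begin{equation}\label{eq:mono}
\sum_n|\psi(n)|^2\one(X_n\le K)\le\frac{\sum_nX_n^{1-q}\one(X_n\le K)}{M_{1-q}}\le K^{1-2q}\frac{M_q}{M_{1-q}}.
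\end{equation}
The right side tends to zero in probability, since $M_q/\mean{M_q}$ has mean one. Hence $X\to\infty$. If $\theta\to0$ failed, Lemma~\ref{lem:tr} with $a=0$, $b=1-q$ and Lemma~\ref{lem:mirror} with $w=\infty$ would give
\[
\Q_0[M_{1-q}\one_A]\le C\big\langle M_{1-q}^{\delta'}\one(E\in I_R)\big\rangle\le C\mean{M_q},\qquad\Q_0(A)\ge c.
\]
This contradicts the hypothesis.

(b) Let $w=N^{\alpha_1-1-\kappa}$ with $0<\kappa<\alpha_0+\alpha_1-2$. Then $\Q_0(X\le1/w)\to1$, while $X_n/w\to0$ in probability for a uniform site $n$. Since $\nu\asymp N$,
\[
e_N:=\nu^{-1}\Big\langle\sum_n\min(X_n/w,1)^{1/4}\Big\rangle\to0.
\]
As $w\le1$, we have $\Q_0(X\le K)\le Ke_N$ for $K\ge1$. So $X\to\infty$. Lemma~\ref{lem:mirror} with $q=1/4$ gives $\Q_0(\theta\ge\delta,\ X\le1/w,\ E\in I_R)\le Ce_N$. With Lemma~\ref{lem:reg}(i), this shows $\theta\to0$.\qed

\subsection{The Anderson model}

\begin{proof}[Proof of Theorem~\ref{th:S}(a)]
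We may assume $|q|<1/2$. Let $z=E+i\eta$. Since $\rho=\eta|G(z)e_n|^2$, it has a size $\rho_*$, and $\E_\Lambda\rho^q\asymp\rho_*^q$ by~\eqref{eq:RH}. We show that $\E_\Lambda\rho^{1-q}\asymp\rho_*^q$ as well.

Put $\zeta=\zeta_n(z)$ and $\Gamma=\Im\zeta$, so that $\rho=\Gamma/|\ep_n-\zeta|^2$. The number $\tilde\rho=\Gamma/(1+|\zeta|^2)\le1$ does not depend on $\ep_n$. As a function of $\ep_n$, the ratio $\tilde\rho/\rho$ is tight in $(0,\infty)$, uniformly in $\zeta$. Hence $\tilde\rho^q\le C\,\E_n\rho^q$, and $\tilde\rho/\rho_*$ is tight in $(0,\infty)$.

For the upper bound, split the integral over $\ep_n$ at $|\ep_n-\zeta|=(1+|\zeta|)/2$. In the inner part, $p\le C/(1+|\zeta|)$. Since $2-2q>1$, we have $\int\Gamma^{1-q}|v-\zeta|^{2q-2}dv=C\Gamma^q$. Therefore
\begin{equation}\label{eq:ub}
\E_n\rho^{1-q}\le C\tilde\rho^{1-q}+\frac{C\Gamma^q}{1+|\zeta|}\le C\tilde\rho^q\le C\,\E_n\rho^q.
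\end{equation}

For the lower bound, \eqref{eq:SA} and Lemma~\ref{lem:res} give
\[
\E_\Lambda\rho=\int\frac{\eta\;\E_\Lambda p(\zeta_n(E'))}{(E'-E)^2+\eta^2}\,dE'\ge c,\qquad \E_n\rho\le\pi\sup p.
\]
So the event $\{\E_n\rho\ge c/2\}$ has $\PP_\Lambda$-probability bounded below. On it $|\zeta|\le C$, by the first inequality in~\eqref{eq:ub} with $q=0$. The region $|\ep_n-\Re\zeta|>K\Gamma$ contributes at most $2\sup p/K$ to $\E_n\rho$. For large $K$ the rest therefore contributes at least $c/4$, and there $\rho\asymp1/\Gamma\asymp1/\tilde\rho$. Thus $\E_n\rho^{1-q}\ge c'\tilde\rho^q$ on this event. The tightness of $\tilde\rho/\rho_*$ gives $\E_\Lambda\rho^{1-q}\ge c''\rho_*^q$. Now average over the energies outside $\Lambda$.
\end{proof}

For the remaining proofs, let $\bar\E,\bar\PP$ refer to the disorder, a uniform site $n$ and a uniform energy $E\in I$, all independent. Let $X,\theta$ refer to $H^{n,E}$, and let $Y,\rho$ be given by~\eqref{eq:Y} with $v=\ep_n$. Then $Y=\nu^{-1}|G(E)e_n|^2$ has a size $Y_*$. By Lemma~\ref{lem:res} and~\eqref{eq:RH}, for small $c$ the event
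\[
\mathcal R=\{\zeta\in U_0,\ |\ep_n-\zeta|\ge c,\ Y\ge cY_*\}
\]
satisfies $\PP_\Lambda(\mathcal R)\ge c$. On $\mathcal R$ we have $1/X\ge c^3Y_*$, and $p(\zeta)$ is bounded below. Fix $0<q<1/2$. We always have
\begin{equation}\label{eq:dom}
p(\zeta)X^{-q}=p(\zeta)|\ep_n-\zeta|^{2q}Y^q\le C(1+|\ep_n|)Y^q.
\end{equation}
By~\eqref{eq:RH}, the right side divided by $Y_*^q$ has a bounded moment of some order above one under $\PP_\Lambda$. Together with~\eqref{eq:SA}, these bounds give
\begin{equation}\label{eq:M}
\mean{M_{1-q}}=N\,\bar\E\big[p(\zeta)X^{-q}\big]\asymp N\,\bar\E Y_*^q\asymp N\,\bar\E Y^q.
\end{equation}

Let $\mathcal A_K$ be the event that at most $K$ levels lie within $2/\nu$ of the chosen level, counting that level. If $|E-E_k|\le1/\nu$, then $Y-\rho\ge\nu|\psi_k(n)|^2/2$. Each $E$ is this close to at most $K$ levels that satisfy $\mathcal A_K$. Hence, for every increasing $\varphi\ge0$,
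\begin{equation}\label{eq:cover}
\Big\langle\one_{\mathcal A_K}\sum_n\varphi(X_n/2)\Big\rangle\le KN\,\bar\E\,\varphi(Y-\rho)\le KN\,\bar\E\,\varphi(Y).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:S}(b,c)]
(b) Take $\varphi(t)=t^q$ and $K=\ln N$ in~\eqref{eq:cover}, and use~\eqref{eq:M}. By~\eqref{eq:Minami}, the probability that $\mathcal A_K$ fails is smaller than any power of $N$. Its contribution is negligible, since $M_q\le CN$ and $M_{1-q}\ge1$.

(c) Let $w=N^{\alpha_1-1+\kappa}$ with $\kappa>0$. By the properties of $\mathcal R$,
\[
\bar\PP(c^3Y_*>w)\le C\,\Q_0(X<1/w)\to0.
\]
So $Y/w$ is tight. Apply~\eqref{eq:cover} to the indicator of $(tw,\infty)$, and let $t\to\infty$ and then $K\to\infty$. This shows that $X_n/w$ is tight for a uniform site $n$. Thus $1-\alpha_0\le\alpha_1-1+\kappa$ for every $\kappa>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:E}]
Suppose $\mean{M_q}/\mean{M_{1-q}}\to0$. Self-averaging gives the hypothesis of Theorem~\ref{th:P}(a), and~\eqref{eq:NE} follows from $X^{1-q}\one(X\le K)\le K^{1-2q}X^q$.

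Conversely, assume Poisson statistics and~\eqref{eq:NE}. The first inequality in~\eqref{eq:mono} and self-averaging show that $\Q_0$ is regular. By Lemma~\ref{lem:poi}, $\theta\to0$ under $\Q_0$.

The measure $\Q_q$ is also regular. The level counts are tight because $M_{1-q}/\mean{M_{1-q}}$ is uniformly integrable. The energy $\ep_n$ is tight in $U$ by Lemma~\ref{lem:res}, the moment bound after~\eqref{eq:dom}, and~\eqref{eq:M}. Condition~\eqref{eq:NE} says that $X\to\infty$.

If $\theta\to0$ failed under $\Q_q$, Lemma~\ref{lem:tr} with $a=q$, $b=1$ would give, along a subsequence,
\[
c\le\mean{\frac{M_{1-q}}{\mean{M_{1-q}}}\cdot\frac{M_1^{\delta'}}\nu}.
\]
The second factor is at most $1$ and has mean $\Q_0(\theta\ge\delta')\to0$. This contradicts uniform integrability. So $\theta\to0$ under $\Q_q$ as well.

Put $y=1-\rho/Y\in(0,1]$. By~\eqref{eq:Y}, $y\le C\min(1,\theta+1/X)$ on $\mathcal R$. Using~\eqref{eq:M}, we obtain
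\[
\bar\E\big[Y_*^q\,y\,\one_{\mathcal R}\big]\le C\,\bar\E\big[p(\zeta)X^{-q}\min(1,\theta+1/X)\big]=o(\bar\E Y_*^q).
\]
Now $y$ is a ratio of polynomials of bounded degree in the energies in $\Lambda$. By Sec.~\ref{sec:poly}, $y/y_*$ is uniformly tight in $(0,\infty)$ for some $y_*$ that does not depend on these energies. As $\PP_\Lambda(\mathcal R)\ge c$, we get $\E_\Lambda[y\one_{\mathcal R}]\ge c'y_*$. So $y_*$, and hence $y$, tends to zero in probability under the measure proportional to $Y_*^q\,\bar\PP$. Since $(Y/Y_*)^q$ is uniformly integrable under this measure,
\[
\bar\E(Y-\rho)^q=\bar\E(yY)^q=o(\bar\E Y_*^q).
\]
By~\eqref{eq:cover} and~\eqref{eq:M}, $\mean{\one_{\mathcal A_K}M_q}=o(\mean{M_{1-q}})$ for every $K$. For large $K$ the left side is at least $\mean{M_q}/2$, because $M_q$ is self-averaging.
\end{proof}

\section{Conclusion and outlook}

With independent on-site disorder, the amplitudes of single eigenstates carry information on level repulsion. What matters is the balance between peaks and tails. If the tails of typical states are too weak to mirror their peaks, the levels are Poissonian, whatever the hopping and however many sites the states occupy. In the Anderson model the opposite imbalance is impossible. Any deviation from Poisson statistics there implies the multifractal symmetry, under the scaling assumptions of Corollary~\ref{cor}.

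Several questions remain open. We have not shown that the limiting Poisson intensity is deterministic. At the Anderson transition, non-Poisson statistics and the agreement of typical and averaged exponents are assumptions here, supported by numerics~\cite{EM}. For $\gamma\ge2/3$ in the model of~\cite{TK}, one site no longer moves a level by many spacings, and a collective version of the argument is needed. The same holds for interacting systems, where the diagonal energies in the Hilbert space are strongly correlated.

\appendix
\section{Resonances on the lattice}\label{app}

Here we prove Lemma~\ref{lem:res}. It is a local and conditional version of Wegner's positivity of the density of states~\cite{Weg}.

Let $K$ be a large cube centered at $n$, and let $K^\circ$ be the set of its sites with no neighbor outside $K$. Let $\Lambda$ be $K$ enlarged by one layer. Eliminating the sites outside $K$ replaces $H-E$ by the real symmetric matrix
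\[
A=H_K-E-\Sigma,\qquad \det A=(\ep_n-\zeta_n(E))\det A^{(n)}.
\]
The matrix $\Sigma$ is supported on $K\setminus K^\circ$ and does not depend on the energies in $K$. Its entries are bounded sums of entries of $(H_{K^c}-E)^{-1}$ at sites of $\Lambda\setminus K$. By the fractional moment bound of~\cite{AM}, $\|\Sigma\|$ is uniformly tight under $\PP_\Lambda$.

Fix $(\Sigma,E)$, and regard $\zeta_n$ as a rational function of the energies in $K$. Its denominator is almost surely nonzero, so its law depends continuously on $(\Sigma,E)$. For $\|\Sigma\|\le C$ and $E\in J$, these laws form a weakly compact family. Both claims of the lemma follow by compactness once we show that each law has no atoms and gives positive mass to $U$.

\emph{No atoms.} Join two sites if the corresponding entry of $A$ is nonzero. We may restrict $A$ to the connected component of $n$, which contains $K^\circ$, without changing $\zeta_n$. For every $m$ in this component, the cofactor $C_{nm}$ of $A$ is a nonzero polynomial in the energies. To see this, take a shortest path from $n$ to $m$. The coefficient in $C_{nm}$ of the product of all energies off the path is, up to sign, the product of the entries of $A$ along the path. For $m\ne n$ we have $\partial\zeta_n/\partial\ep_m=-(C_{nm}/C_{nn})^2$. So $\zeta_n$ is a nonconstant rational function, and its law has no atoms.

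\emph{Positive mass in $U$.} Choose $v_1<v_2$ in $U$ with $E-v_1,E-v_2\in(-2d,2d)$. This can be done, uniformly in $E\in J$, so that the clean lattice has a fraction at least $c$ of its states between these two energies. Raise all on-site energies from $v_1$ to $v_2$. By interlacing with the restriction to $K^\circ$, the number of negative eigenvalues of $A$ drops by at least $(c-o(1))|K^\circ|-|K\setminus K^\circ|$. We fix $K$ so large that this is positive.

By monotonicity the number still drops if we start from energies in $U$ slightly below $v_1$ and end at energies in $U$ slightly above $v_2$. Choose these generically and raise them one at a time, so that $\det A$ and all $C_{nm}$ are nonzero after every step. In some step, say at the site $m$, the matrix $A$ becomes singular at a value $\ep_m\in U$. The cofactor $C_{nm}$ does not depend on $\ep_m$, so it is still nonzero there. Thus the kernel of $A$ is spanned by one vector $\psi$, the cofactor matrix is a nonzero multiple of $\psi\psi^{T}$, and $\psi(n)\ne0$. Hence $C_{nn}\ne0$ and $\zeta_n=\ep_n\in U$. By continuity, $\zeta_n\in U$ on a nonempty open set of admissible energies, which has positive probability.\qed

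\end{document}
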